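\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
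\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stabilization of Markov regime-switching linear systems\\ by zero-mean switching jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We ask when a linear system modulated by a finite irreducible Markov chain can be stabilized by martingale noise alone. The noise may include compensated linear jumps at the switching times, with freely chosen jump matrices. Suppose that the drift matrices have no nontrivial common invariant subspace, and let $\Sigma^{+}$ and $\Sigma^{-}$ be the sums of the absolute values of the positive and of the negative Lyapunov exponents of the noise-free system. We prove that such jumps stabilize the system in mean square as soon as $\Sigma^{-}>0$. If $\Sigma^{-}>\Sigma^{+}/3$, they can make the state decay exponentially along every switching path, with deterministic constants. The constant $1/3$ is the smallest one that works for all dimensions and all chains. For general drifts the same conclusions hold if the conditions are imposed on every quotient system. We also give a sufficient condition for each moment of order $p>2$, compute the optimal mean-square exponent, and apply the results to wealth tracking in a market without risk premium.

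\section{Introduction}

Let $\alpha=\{\alpha_t\}_{t\ge0}$ be an irreducible Markov chain on $\cS=\{1,\dots,L\}$ with generator $\mathbf\Pi=(\pi_{ij})$, and let $W$ be a scalar Brownian motion independent of $\alpha$. We work with their augmented natural filtration. If $N_j(t)$ counts the entrances of $\alpha$ into $j$ during $(0,t]$, then
\[
\widetilde N_j(t)\triangleq N_j(t)-\int_0^t\sum_{i\ne j}\pi_{ij}\mathbb I_{\{\alpha_{u-}=i\}}\,du
\]
is a martingale. Consider the linear equation in $\R^n$
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=A(\alpha_t)X(t)\,dt+C(\alpha_t)X(t)\,dW(t)+\sum_{j=1}^{L}E_j(\alpha_{t-})X(t-)\,d\widetilde N_j(t),\\
X(0)&=x,\qquad \alpha_0=i.
\end{aligned}
\right.
\end{equation}
Following Ding, Wu, Xiong and Zhang \cite{DWXZ}, we call it system $[A,C,\bE]_\alpha$. We write $\bA=(A(1),\dots,A(L))$, and similarly $\bC$ and $\bE$. For $p\in[2,\infty]$, the system is called \emph{$p$-stable} if there are constants $K,\delta>0$ with
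\[
\|X(t)\|_{p}\le Ke^{-\delta t}|x|\qquad\text{for all } t\ge0,\ (x,i)\in\R^n\times\cS,
\]
where $\|\cdot\|_p$ is the norm of $L^p(\Omega;\R^n)$. For $p=\infty$ this is a bound on the sample paths with deterministic constants, which is much stronger than almost sure stability. We fix the drift and regard the noise as the object to be designed.

\medskip
\noindent\textbf{Problem (NS)$_p$.} Given $\mathbf\Pi$ and $\bA$, find $\bC$ and $\bE$ such that $[A,C,\bE]_\alpha$ is $p$-stable.
\medskip

When a solution exists, we say that $\bA$ is \emph{$p$-stabilizable}. We add the words \emph{by jumps} if one can take $\bC=0$.

One might expect that only stable drifts are stabilizable. Indeed, when $\bE=0$, the conditional expectation of $X(t)$ given the path of $\alpha$ solves the noise-free equation, so the noise can only increase $\|X(t)\|_p$. The same is true of compensated Poisson noise independent of $\alpha$. In the sufficient condition of \cite[Remark 2.1]{DWXZ}, the switching jumps also appear only as a penalty. However, the exact criterion of \cite[Proposition 2.1]{DWXZ} contains the term $\pi_{ij}(P(j)-P(i))E_j(i)$, which is linear in the noise and has no sign. This paper determines how much that term can achieve.

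The classical theorem on stabilization by noise is due to Arnold, Crauel and Wihstutz \cite{ACW}: the equation $\dot x=Ax$ can be made almost surely stable by zero-mean real parameter noise or by linear Stratonovich noise if and only if $\tr A<0$. Crauel et al.\ \cite{CDI} gave a deterministic counterpart. For regime-switching equations, the effects of Brownian and Poisson noise on stability were studied by Mao et al.\ \cite{MYY}, Chao et al.\ \cite{CWZZ} and Tran et al.\ \cite{TNY}, among others. The noise in those works is not built from the martingales of the chain. For jumps that are driven by the chain, Goreac and Martinez \cite{GM} studied approximate controllability, Wu et al.\ \cite{WLXZ} treated linear-quadratic control on a finite horizon, and \cite{DWXZ} treated the infinite horizon with stabilizability as a standing hypothesis. The work closest to our mean-square criterion is that of Sun \cite{Sun}. He obtained a Hautus test for systems with constant coefficients in which the Brownian integrand is a free control that also enters the drift. Our Theorem~\ref{thm-ms} is of the same type, although here the noise coefficients do not enter the drift. We know of no earlier counterpart of Theorems \ref{thm-main} and \ref{thm-sharp}.

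Let $\chi_1\ge\dots\ge\chi_n$ be the Lyapunov exponents of $\dot x=A(\alpha_t)x$, and put
\[
\Sigma^{+}(\bA)\triangleq\sum_{k}\max\{\chi_k,0\},\qquad \Sigma^{-}(\bA)\triangleq\sum_{k}\max\{-\chi_k,0\}.
\]
In this notation the trace condition of \cite{ACW} reads $\Sigma^->\Sigma^+$. Call $\bA$ \emph{irreducible} if the matrices $A(i)$ have no common invariant subspace other than $\{0\}$ and $\R^n$. For irreducible drifts our contributions are the following.
\begin{itemize}
\item[(i)] If $\Sigma^->\frac{p-2}{3p-4}\,\Sigma^+$, then $\bA$ is $p$-stabilizable by jumps (Theorem \ref{thm-main}). Thus one negative exponent suffices in mean square, however large the other exponents are. For $p=\infty$ the condition is $\Sigma^->\Sigma^+/3$, and it gives uniform decay along every switching path.
\item[(ii)] The infimum of the mean-square exponent over all $(\bC,\bE)$ equals minus the spectral abscissa of an explicit linear operator. It is at most $2\chi_n$ (Theorem \ref{thm-ms}).
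\item[(iii)] For $p=\infty$, no constant below $1/3$ works for all dimensions and all chains (Theorem \ref{thm-sharp}). The counterexamples exclude every choice of $(\bC,\bE)$, including those that admit no quadratic Lyapunov function.
\end{itemize}
Theorems \ref{thm-main} and \ref{thm-ms} are proved for general drifts, where every quotient system has to be taken into account. We do not claim that the constant in (i) is optimal for $2<p<\infty$, or in a fixed dimension.

Section \ref{sec-2} introduces a family of coupled Riccati-type inequalities and links them to the Lyapunov exponents. Section \ref{sec-3} proves the three theorems. Section \ref{sec-4} treats wealth tracking, and Section \ref{sec-5} gives two examples.

\section{Preliminary results}\label{sec-2}

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive definite $n\times n$ matrices, and $\cD(\mathbb B)$ for the $L$-tuples of elements of a set $\mathbb B$. Inequalities between tuples are understood componentwise. We often abbreviate $A(i)$ and $P(i)$ to $A_i$ and $P_i$. The Euclidean norm is $|\cdot|$ and the corresponding operator norm is $\|\cdot\|$.

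Let $\dot\Phi=A(\alpha_t)\Phi$, $\Phi(0)=I$, and put $\Psi\triangleq(\Phi^{-1})^\top$, so that $\dot\Psi=-A(\alpha_t)^\top\Psi$. Denote by $\sigma_k$ the $k$th largest singular value. By the Furstenberg--Kesten theorem \cite{FK}, applied to exterior powers, the limits
\[
\chi_k=\lim_{t\to\infty}t^{-1}\log\sigma_k(\Phi(t))
\]
exist almost surely and are deterministic. They do not depend on $\alpha_0$, since every state has positive stationary probability.

\begin{definition}
A tuple $\widehat\bA\in\cD(\R^{k\times k})$, $1\le k\le n$, is a \emph{factor} of $\bA$ if there is $U\in\R^{k\times n}$ with $UU^\top=I$ and $UA(i)=\widehat A(i)U$ for all $i\in\cS$.
\end{definition}

The factors are the systems induced on the quotients of $\R^n$ by proper common invariant subspaces. Every factor of an irreducible drift is similar to that drift.

We use the following result, in which we have only regrouped the jump terms.

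\begin{proposition}[{\cite[Proposition 2.1]{DWXZ}}]\label{prop-L2}
All solutions of \eqref{state} satisfy $\E\int_0^\infty|X(t)|^2dt<\infty$ if and only if there is $\bP\in\cD(\mathbb S^n_+)$ such that, with $G_{ij}\triangleq I+E_j(i)$,
\begin{equation}\label{lyap}
P_iA_i+A_i^\top P_i+C_i^\top P_iC_i+\sum_{j\ne i}\pi_{ij}\big[G_{ij}^\top P_jG_{ij}-P_iG_{ij}-G_{ij}^\top P_i+P_i\big]<0,\qquad i\in\cS .
\end{equation}
\end{proposition}

By It\^o's formula, \eqref{lyap} implies $2$-stability. Hence $2$-stability coincides with the $L^2$-stability of \cite{DWXZ}.

To each $p\in[2,\infty]$ we attach the number
\[
s\triangleq\frac{p}{2(p-1)}\in[\tfrac12,1],\qquad\text{with } s=\tfrac12\text{ for }p=\infty .
\]
For $P,P'\in\mathbb S^n_+$ and $\bP\in\cD(\mathbb S^n_+)$, define
\begin{equation}\label{def-R}
\begin{aligned}
\cQ_s(P,P')&\triangleq P^{1/2}\big(P^{-1/2}P'P^{-1/2}\big)^{-s}P^{1/2},\\
\cR_s(\bP,i)&\triangleq P_iA_i+A_i^\top P_i+\frac1s\sum_{j\ne i}\pi_{ij}\big[P_i-\cQ_s(P_i,P_j)\big].
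\end{aligned}
\end{equation}
The matrix $\cQ_s$ is the weighted geometric mean of \cite{KA}, continued to the negative weight $-s$. We also set
\begin{equation}\label{def-E}
M_{ij}\triangleq P_i^{1/2}P_j^{-1}P_i^{1/2},\qquad
E^{\bP}_j(i)\triangleq P_i^{-1/2}M_{ij}^sP_i^{1/2}-I=(P_j^{-1}P_i)^s-I,
\end{equation}
so that $\cQ_s(P_i,P_j)=P_i^{1/2}M_{ij}^sP_i^{1/2}$. A hat on an operator means that it is formed with a factor $\widehat\bA$ in place of $\bA$.

\begin{lemma}\label{lem-verify}
Suppose that $\bP\in\cD(\mathbb S^n_+)$ and $\delta>0$ satisfy $\cR_s(\bP,i)\le-2\delta P_i$ for all $i$. Then the solutions of $[A,0,\bE^{\bP}]_\alpha$ satisfy
\[
\big\|P(\alpha_t)^{1/2}X(t)\big\|_p\le e^{-\delta t}\,|P(i)^{1/2}x| .
\]
If $p=\infty$, this bound holds along every switching path with finitely many switches in each bounded interval.
\end{lemma}

\begin{proof}
Let $v(x,i)=\ip{P_ix}{x}$ and $G_{ij}=I+E_j^{\bP}(i)$. Then
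\[
P_iG_{ij}=\cQ_s(P_i,P_j),\qquad G_{ij}^\top P_jG_{ij}=P_i^{1/2}M_{ij}^{2s-1}P_i^{1/2}.
\]
At a switch from $i$ to $j$ the state is multiplied by $G_{ij}$. While $\alpha_t=i$, it solves $\dot X=[A_i-\sum_{j\ne i}\pi_{ij}E^{\bP}_j(i)]X$, and therefore
\begin{equation}\label{vdot}
\dot v=\Big\langle\Big(P_iA_i+A_i^\top P_i+2\sum_{j\ne i}\pi_{ij}\big[P_i-\cQ_s(P_i,P_j)\big]\Big)X,X\Big\rangle .
\end{equation}
If $p=\infty$, then $2s-1=0$ and $v$ does not change at the switches. In between, $\dot v=\ip{\cR_{1/2}(\bP,i)X}{X}\le-2\delta v$. This proves the pathwise bound.

Let $p<\infty$, and note that $(2s-1)p/2=s$ and $2-2/p=1/s$. Suppose that $v(x,i)=1$ and put $z=P_i^{1/2}x$. Since $p/2\ge1$, Jensen's inequality gives
\[
v(G_{ij}x,j)^{p/2}-1=\ip{M_{ij}^{2s-1}z}{z}^{p/2}-1\le\ip{M_{ij}^sz}{z}-1=-\ip{[P_i-\cQ_s(P_i,P_j)]x}{x}.
\]
By this and \eqref{vdot}, the generator of $(X,\alpha)$ applied to $v^{p/2}$ at $(x,i)$ is at most $\frac p2\ip{\cR_s(\bP,i)x}{x}\le-p\delta$. By homogeneity, $e^{p\delta t}v(X(t),\alpha_t)^{p/2}$ is a nonnegative local supermartingale, and the claim follows.
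\end{proof}

We next show that if $\cR_s<0$ has no solution, then the opposite inequality has a solution on a factor. Extracting an invariant subspace from a degenerate semidefinite certificate is a familiar step for linear matrix inequalities; see for example \cite[Lemma 10]{LW}.

\begin{proposition}\label{prop-alt}
Suppose that no $\bP\in\cD(\mathbb S^n_+)$ satisfies $\cR_s(\bP,i)<0$ for all $i$. Then there are a factor $\widehat\bA\in\cD(\R^{k\times k})$ and $\widehat\bP\in\cD(\mathbb S^k_+)$ with $\widehat\cR_s(\widehat\bP,i)\ge0$ for all $i$.
\end{proposition}

\begin{proof}
We first note that, for every $U\in\R^{k\times n}$ of rank $k$,
\begin{equation}\label{compress}
U\cQ_s(P,P')U^\top\ge\cQ_s(UPU^\top,UP'U^\top).
\end{equation}
Indeed, $t\mapsto t^{-s}$ is operator convex on $(0,\infty)$, so $V^\top N^{-s}V\ge(V^\top NV)^{-s}$ whenever $N>0$ and $V^\top V=I$; see \cite[Chapter V]{Bhatia}. Take $N=P^{-1/2}P'P^{-1/2}$ and $V=P^{1/2}U^\top(UPU^\top)^{-1/2}$.

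\emph{Step 1: a perturbed eigenvalue problem.} Fix $\varepsilon\in(0,1)$. For $\bP\in\cD(\mathbb S^n_+)$ with $\sum_i\tr P_i=1$, put
\[
\vartheta(\bP)=\sum_i\tr\big[\cR_s(\bP,i)+\varepsilon I\big],\qquad F(\bP)_i=\cR_s(\bP,i)+\varepsilon I-\vartheta(\bP)P_i .
\]
Then $\sum_i\tr F(\bP)_i=0$. Since $\cQ_s\ge0$, we have $\vartheta\le K_1$ for a constant $K_1>0$. Choose $0<\delta<1/(nL)$ with $\delta(K_1+2\max_i\|A_i\|)<\varepsilon$, and consider the nonempty compact convex set
\[
\mathcal K=\Big\{\bP\in\cD(\mathbb S^n)\ \Big|\ P_i\ge\delta I\text{ for all }i,\ \sum_i\tr P_i=1\Big\}.
\]
If $\bP\in\mathcal K$, $|x|=1$ and $P_ix=\delta x$, then
\[
\ip{\cQ_s(P_i,P_j)x}{x}=\delta\ip{M_{ij}^sx}{x}\le\delta\ip{M_{ij}x}{x}^s=\delta\big(\delta\ip{P_j^{-1}x}{x}\big)^s\le\delta ,
\]
and hence $\ip{F(\bP)_ix}{x}\ge\varepsilon-\delta(K_1+2\|A_i\|)>0$. So $F(\bP)_i$ is positive definite on $\ker(P_i-\delta I)$, which implies that $\bP+tF(\bP)\in\mathcal K$ for small $t>0$.

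By Brouwer's theorem, the map sending $\bP\in\mathcal K$ to the point of $\mathcal K$ nearest to $\bP+F(\bP)$ in the Frobenius norm has a fixed point $\bP^\varepsilon$. It satisfies $\ip{F(\bP^\varepsilon)}{\bP'-\bP^\varepsilon}\le0$ for all $\bP'\in\mathcal K$. Taking $\bP'=\bP^\varepsilon+tF(\bP^\varepsilon)$ gives $F(\bP^\varepsilon)=0$. Our hypothesis excludes $\vartheta(\bP^\varepsilon)\le0$, so
\begin{equation}\label{almost}
\cR_s(\bP^\varepsilon,i)\ge-\varepsilon I,\qquad i\in\cS .
\end{equation}

\emph{Step 2: passage to the limit.} By \eqref{almost}, $\cQ_s(P_i^\varepsilon,P_j^\varepsilon)$ is bounded in $\varepsilon$ whenever $\pi_{ij}>0$. Along a sequence $\varepsilon\to0$, these matrices converge to limits $Q_{ij}\ge0$, and $\bP^\varepsilon$ converges to a nonzero $\bP\ge0$. Moreover,
\[
H_i\triangleq P_iA_i+A_i^\top P_i+\frac1s\sum_{j:\,\pi_{ij}>0}\pi_{ij}(P_i-Q_{ij})\ge0 .
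\]
For $\pi_{ij}>0$, inequality \eqref{compress} with $U=x^\top$ gives in the limit
\[
\ip{P_ix}{x}^{1+s}\le\ip{Q_{ij}x}{x}\ip{P_jx}{x}^s ,
\]
so $\ker P_j\subseteq\ker P_i$. As the chain is irreducible, all the $P_i$ have the same kernel $\mathcal V\ne\R^n$. For $x\in\mathcal V$ we have $0\le\ip{H_ix}{x}=-s^{-1}\sum_{j:\,\pi_{ij}>0}\pi_{ij}\ip{Q_{ij}x}{x}$. Thus $Q_{ij}x=0$ and $H_ix=0$, which leaves $P_iA_ix=0$. Therefore $\mathcal V$ is invariant under every $A_i$.

Let the rows of $U$ be an orthonormal basis of $\mathcal V^\perp$. Then $\widehat A_i=UA_iU^\top$ defines a factor, $\widehat P_i=UP_iU^\top$ is positive definite, and $UP_iA_iU^\top=\widehat P_i\widehat A_i$. Passing to the limit in \eqref{compress} gives $UQ_{ij}U^\top\ge\cQ_s(\widehat P_i,\widehat P_j)$. Consequently $\widehat\cR_s(\widehat\bP,i)\ge UH_iU^\top\ge0$.
\end{proof}

The constant $1/3$ comes from the next inequality. For a positive definite matrix $S$ of any size, let
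\[
\Delta(S)\triangleq\tr(S-I)-\log\det S\ \ge0 .
\]

\begin{lemma}\label{lem-det}
Let $S\in\mathbb S^n_+$, let $Z\in\R^{n\times r}$ satisfy $Z^\top Z=I$, and let $1\le q\le2$. Then
\begin{equation}\label{det}
\log\det(Z^\top S^qZ)-q\tr(Z^\top SZ-I)\le(q-1)\Delta(S).
\end{equation}
If $r=n$, the left-hand side equals $-q\Delta(S)$.
\end{lemma}

\begin{proof}
The case $r=n$ is immediate, so let $r<n$. By the Cauchy--Binet formula in an eigenbasis of $S$, the determinant $\det(Z^\top S^qZ)$ is a nonnegative combination of exponential functions of $q$. Hence the left-hand side of \eqref{det} is convex in $q$, and it suffices to treat $q=1$ and $q=2$. After an orthogonal change of basis,
\[
Z=\begin{pmatrix}I\\0\end{pmatrix},\qquad S=\begin{pmatrix}a&b^\top\\ b&c\end{pmatrix},\qquad a\in\mathbb S^r_+ .
\]
For $q=1$ the left-hand side is $-\Delta(a)\le0$. For $q=2$, introduce the positive definite matrices
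\[
S_1=c-ba^{-1}b^\top,\qquad S_2=a+a^{-1/2}b^\top ba^{-1/2}.
\]
They satisfy
\[
\det S=\det a\,\det S_1,\qquad \det(Z^\top S^2Z)=\det a\,\det S_2,\qquad \tr S_1+\tr S_2=\tr S .
\]
It follows that
\[
\Delta(S)-\big[\log\det(Z^\top S^2Z)-2\tr(a-I)\big]=2\Delta(a)+\Delta(S_1)+\Delta(S_2)\ge0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-exp}
If $\bP\in\cD(\mathbb S^n_+)$ satisfies $\cR_s(\bP,i)\ge0$ for all $i$, then
\[
(2-s)\,\Sigma^-(\bA)\le(1-s)\,\Sigma^+(\bA).
\]
\end{proposition}

\begin{proof}
We follow the logarithms of volumes carried by the adjoint flow $\Psi$, as in the classical Furstenberg--Khasminskii formula. For a matrix $\Xi$ with $n$ rows and linearly independent columns, set
\[
f(i,\Xi)=\log\det(\Xi^\top P_i^{-1}\Xi),\qquad Z=P_i^{-1/2}\,\Xi\,(\Xi^\top P_i^{-1}\Xi)^{-1/2}.
\]
Then $Z^\top Z=I$, and the difference
\[
f(j,\Xi)-f(i,\Xi)=\log\det(Z^\top M_{ij}Z)
\]
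is bounded uniformly in $\Xi$. Along $\dot\Xi=-A_i^\top\Xi$, the hypothesis gives
\[
\frac d{dt}f(i,\Xi)=-\tr\big[Z^\top P_i^{-1/2}(P_iA_i+A_i^\top P_i)P_i^{-1/2}Z\big]\le-\frac1s\sum_{j\ne i}\pi_{ij}\tr(Z^\top M_{ij}^sZ-I).
\]
Put $D_i=\sum_{j\ne i}\pi_{ij}\Delta(M_{ij}^s)$, and apply Lemma \ref{lem-det} with $S=M_{ij}^s$ and $q=1/s$. When $\alpha_t=i$, the drift of $f(\alpha_t,\Psi(t)\Xi)$, including the compensator of its jumps, is at most $(1/s-1)D_i$. The drift of $f(\alpha_t,\Psi(t))$ is at most $-D_i/s$. Hence
\[
g_\Xi(t)\triangleq f(\alpha_t,\Psi(t)\Xi)+(1-s)f(\alpha_t,\Psi(t))
\]
has nonpositive drift. Its martingale part is a sum of integrals of bounded predictable processes against the $\widetilde N_j$, so it is $o(t)$ almost surely. Thus $\limsup_{t\to\infty}g_\Xi(t)/t\le0$ almost surely.

Let $r$ be the number of negative Lyapunov exponents. There is nothing to prove if $r=0$. Otherwise, let $\Xi$ range over the $\binom nr$ matrices formed by $r$ columns of $I$. The sum of $\det(\Xi^\top\Psi^\top\Psi\Xi)$ over these matrices is the $r$th elementary symmetric function of the eigenvalues of $\Psi^\top\Psi$. It is therefore at least $\prod_{k>n-r}\sigma_k(\Phi)^{-2}$. Since $f(i,\Xi)-\log\det(\Xi^\top\Xi)$ is uniformly bounded, we obtain
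\[
0\ge\limsup_{t\to\infty}\frac1t\max_\Xi g_\Xi(t)\ge2\Sigma^-(\bA)+2(1-s)\big[\Sigma^-(\bA)-\Sigma^+(\bA)\big].\qedhere
\]
\end{proof}

\section{Main results}\label{sec-3}

Define
\[
\kappa_p\triangleq\frac{1-s}{2-s}=\frac{p-2}{3p-4},\qquad\text{so that}\quad\kappa_2=0,\quad\kappa_\infty=\frac13 .
\]

\begin{theorem}\label{thm-main}
Let $p\in[2,\infty]$, and suppose that
\begin{equation}\label{cond}
\Sigma^-(\widehat\bA)>\kappa_p\,\Sigma^+(\widehat\bA)\qquad\text{for every factor $\widehat\bA$ of $\bA$}.
\end{equation}
(For irreducible $\bA$ this is the single inequality $\Sigma^-(\bA)>\kappa_p\Sigma^+(\bA)$.) Then there is $\bP\in\cD(\mathbb S^n_+)$ such that the jump matrices
\[
E_j(i)=\big(P(j)^{-1}P(i)\big)^s-I
\]
make $[A,0,\bE]_\alpha$ $p$-stable. If $p=\infty$, there are constants $K,\delta>0$ such that $|X(t)|\le Ke^{-\delta t}|x|$ along every switching path with finitely many switches in each bounded interval.
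\end{theorem}

\begin{proof}
Suppose that no $\bP\in\cD(\mathbb S^n_+)$ satisfies $\cR_s(\bP,i)<0$ for all $i$. Proposition \ref{prop-alt} then provides a factor to which Proposition \ref{prop-exp} applies, and this factor violates \eqref{cond}. So such a $\bP$ exists, and Lemma \ref{lem-verify} applies with a small $\delta>0$.
\end{proof}

\begin{remark}\label{rmk-shift}
Replacing each $A(i)$ by $A(i)-\gamma I$ multiplies $X(t)$ by $e^{-\gamma t}$ and lowers each $\chi_k$ by $\gamma$. Hence, for irreducible $\bA$, suitable jumps give $|X(t)|\le Ke^{\gamma t}|x|$ along every path whenever
\[
\sum_k\max\{\chi_k-\gamma,0\}<3\sum_k\max\{\gamma-\chi_k,0\}.
\]
This holds for every $\gamma>(\sum_k\chi_k+2\chi_n)/(n+2)$. Moreover $\sum_k\chi_k=\sum_i\nu_i\tr A(i)$, where $\nu$ is the stationary law of $\alpha$. In particular, every irreducible drift with negative average trace is $\infty$-stabilizable by jumps. For reducible drifts the factors cannot be ignored: if $A(i)=\diag(1,-10)$ for all $i$, then $\E X_1(t)=e^tx_1$ under every noise.
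\end{remark}

In mean square there is an exact answer. Define a linear operator on $\cD(\mathbb S^n)$ by
\[
(\cT\bY)(i)\triangleq-A(i)Y(i)-Y(i)A(i)^\top+\sum_{j=1}^L\pi_{ij}Y(j),
\]
and let $\beta(\bA)$ be the largest real part of its eigenvalues. For a factor, the surjection $\bY\mapsto U\bY U^\top$ intertwines $\cT$ and $\widehat\cT$. So the spectrum of $\widehat\cT$ lies in that of $\cT$, and
\[
\beta_*(\bA)\triangleq\min\{\beta(\widehat\bA)\mid\widehat\bA\text{ is a factor of }\bA\}
\]
is a minimum over finitely many values.

\begin{theorem}\label{thm-ms}
The following statements are equivalent.
\begin{description}
\item[(i)] $\bA$ is $2$-stabilizable.
\item[(ii)] $\bA$ is $2$-stabilizable by jumps.
\item[(iii)] There is $\bY\in\cD(\mathbb S^n_+)$ with $\cT\bY>0$.
\item[(iv)] $\beta_*(\bA)>0$.
\end{description}
When they hold, one may take $\bC=0$ and $E_j(i)=Y(j)Y(i)^{-1}-I$. For every $\bA$,
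\begin{equation}\label{rate}
\inf_{\bC,\bE}\ \sup_{x\ne0,\ i\in\cS}\ \limsup_{t\to\infty}\frac1t\log\E|X(t)|^2=-\beta_*(\bA),
\end{equation}
and the infimum is unchanged under the restriction $\bC=0$. If $\bA$ is irreducible, its value is $-\beta(\bA)\le2\chi_n$.
\end{theorem}

\begin{proof}
With $Y_i=P_i^{-1}$ we have $\cR_1(\bP,i)=-P_i\,(\cT\bY)(i)\,P_i$. Thus Lemma \ref{lem-verify} shows that (iii) implies (ii) with the stated jumps, and (ii) implies (i) trivially. If (i) holds, take $\bP$ from Proposition \ref{prop-L2}. The bracket in \eqref{lyap} equals
\[
(G_{ij}-P_j^{-1}P_i)^\top P_j(G_{ij}-P_j^{-1}P_i)+P_i-P_iP_j^{-1}P_i .
\]
Dropping the first term and $C_i^\top P_iC_i$ gives $\cR_1(\bP,i)<0$, which is (iii).

By Dynkin's formula,
\begin{equation}\label{semigroup}
(e^{t\cT}\bY)(i)=\E\big[\Psi(t)^\top Y(\alpha_t)\Psi(t)\mid\alpha_0=i\big].
\end{equation}
So $e^{t\cT}$ preserves order, and the same is true for every factor. Assume (iii), and choose $c>0$ with $\cT\bY\ge c\bY$. For any factor, $\widehat\bY=U\bY U^\top>0$ satisfies $\widehat\cT\widehat\bY\ge c\widehat\bY$. Hence $e^{t\widehat\cT}\widehat\bY\ge e^{ct}\widehat\bY$ and $\beta(\widehat\bA)\ge c$, which gives (iv). If (iii) fails, Proposition \ref{prop-alt} with $s=1$ yields a factor and $\widehat\bY>0$ with $\widehat\cT\widehat\bY\le0$. Then $0\le e^{t\widehat\cT}\widehat\bY\le\widehat\bY$, so this order-preserving semigroup is bounded and $\beta(\widehat\bA)\le0$. Thus (iv) fails.

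The shift in Remark \ref{rmk-shift} raises $\beta_*$ by $2\gamma$. So an exponent below $2\gamma$ can be achieved, with or without $\bC$, exactly when $\beta_*(\bA)+2\gamma>0$. This proves \eqref{rate}. Finally, \eqref{semigroup}, Jensen's inequality and bounded convergence give
\[
\beta(\bA)\ge\limsup_{t\to\infty}\frac1t\log\E\|\Psi(t)\|^2\ge\lim_{t\to\infty}\frac2t\,\E\log\|\Psi(t)\|=-2\chi_n .\qedhere
\]
\end{proof}

\begin{remark}
Consider the control system of \cite{DWXZ} in the case $dX=A(\alpha_t)X\,dt+\sum_ju_j\,d\widetilde N_j$, with controls $u_j\in\R^n$. Theorem \ref{thm-ms} decides when the standing hypothesis (H1) of that paper holds for this system. It can hold for an unstable drift even though no control acts on the drift.
\end{remark}

We now show that $\kappa_\infty=1/3$ is optimal.

\begin{theorem}\label{thm-sharp}
For every $\kappa\in(0,1/3)$ there are $n$, $L$, an irreducible generator $\mathbf\Pi$ and an irreducible drift $\bA$ with
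\[
\Sigma^-(\bA)>\kappa\,\Sigma^+(\bA)
\]
and the following property. For no choice of $\bC$ and $\bE$ is there a constant $K$ such that $\|X(t)\|_\infty\le K|x|$ for all $t$, $x$ and $i$. In particular, $\bA$ is not $\infty$-stabilizable.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} For an integer $d\ge5$ with $d\equiv1\pmod4$ and for $\varepsilon>0$, put
\[
\ell=\tfrac12\big(1-\tfrac1d\big)\log\cosh2\varepsilon .
\]
As $\varepsilon\to0$, we have $\ell/\log\cosh\varepsilon\to2(1-1/d)$, and hence
\[
\frac{\ell-\log\cosh\varepsilon}{\ell+\log\cosh\varepsilon}\longrightarrow\frac{d-2}{3d-2}.
\]
This limit tends to $1/3$ as $d\to\infty$. We can therefore fix $d$, $\varepsilon$ and $\theta$ with
\begin{equation}\label{param}
\log\cosh\varepsilon<\theta<\ell,\qquad\frac{\ell-\theta}{\ell+\theta}>\kappa .
\end{equation}

\emph{Step 2: the system.} Take real symmetric Clifford matrices $\Gamma_1,\dots,\Gamma_d$ such that
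\[
\Gamma_a\Gamma_b+\Gamma_b\Gamma_a=2\delta_{ab}I,\qquad\Gamma_d=\Gamma_1\cdots\Gamma_{d-1}.
\]
For example, for $a<d$ use the standard tensor products
\[
\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-1-a)}.
\]
Since $4$ divides $d-1$, their product is symmetric, orthogonal, and anticommutes with each of them. Restrict all the $\Gamma_a$ to a minimal nonzero common invariant subspace, and identify it isometrically with $\R^n$. Each $\Gamma_a$ is conjugate to $-\Gamma_a$, and so has trace zero. The products $\Gamma_a\Gamma_b$, $a\ne b$, generate a finite orthogonal group $\mathcal G$. This group contains $\Gamma_d$, and hence every $\Gamma_a$, so it acts irreducibly on $\R^n$.

For $\eta\in(0,1)$, let $\Lambda$ be a random matrix with the following values:
\begin{itemize}
\item the \emph{rotations} $\frac\pi2\Gamma_a\Gamma_b$, $a\ne b$, each with probability $(1-\eta)/(d(d-1))$;
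\item the \emph{stretches} $\theta I\pm\varepsilon\Gamma_a$, each with probability $\eta/(2d)$.
\end{itemize}
Let $\Lambda_{\max}$ be the largest norm of these values. The chain has one central state, with drift $0$ and exit rate $1$. On leaving it, the chain draws a value of $\Lambda$, passes through $m$ states reserved for that value, and returns to the center. Each of these $m$ states has drift $\Lambda$ and exit rate $m$. Both the chain and the drift are irreducible.

The duration $\tau$ of an excursion is independent of $\Lambda$ and has the gamma law with shape $m$ and mean $1$. As $m\to\infty$, $\tau\to1$ in probability and $\E e^{2\Lambda_{\max}\tau}$ stays bounded. Given $\eta$, we can thus choose $m>2\Lambda_{\max}$ such that
\begin{equation}\label{erlang}
\E\|e^{-\tau\Lambda}-e^{-\Lambda}\|\le\eta^2 .
\end{equation}
We shall show that the resulting system has the required properties when $\eta$ is small. Start the chain at the center, and let $T_k$ be its $k$th return time. Then $T_k/k\to2$ almost surely, and $\Phi(T_k)$ is a product of $k$ independent copies of $e^{\tau\Lambda}$.

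\emph{Step 3: the Lyapunov exponents.} For every value of $\Lambda$, the map $Y\mapsto\Lambda Y+Y\Lambda^\top$ preserves the span of $I,\Gamma_1,\dots,\Gamma_d$. Hence $\Phi(t)\Phi(t)^\top$ stays in this span. A matrix $\sum_ac_a\Gamma_a$ has trace zero and square $(\sum_ac_a^2)I$. So the singular values of $\Phi(t)$ fall into two groups of $n/2$ equal values, and the Lyapunov spectrum consists of $n/2$ copies of $\chi_1$ and $n/2$ copies of $\chi_n$. Since $\E\log\det e^{\tau\Lambda}=n\eta\theta$, we get
\begin{equation}\label{sum}
\chi_1+\chi_n=\eta\theta .
\end{equation}

For a unit vector $z$, put $z_a=\ip{\Gamma_az}{z}$. Then $\sum_az_a^2=\ip{\sum_az_a\Gamma_az}{z}\le(\sum_az_a^2)^{1/2}$, so $\sum_az_a^2\le1$. By concavity of the logarithm, for all $u\in\R$,
\[
\frac12\sum_\pm\log|e^{\pm u\Gamma_a}z|=\frac14\log\big[z_a^2+(1-z_a^2)\cosh^22u\big]\ge\frac{1-z_a^2}{2}\log\cosh2u .
\]
Average over $a$, set $u=\varepsilon\tau$, and use the convexity of $\log\cosh$. The rotations are skew-symmetric and contribute nothing, so $\E\log|e^{\tau\Lambda}z|\ge\eta(\theta+\ell)$. Iterating gives $\E\log\|\Phi(T_k)\|\ge k\eta(\theta+\ell)$. The variables $k^{-1}\log\|\Phi(T_k)\|$ are bounded in absolute value by the uniformly integrable sequence $\Lambda_{\max}T_k/k$. Hence $2\chi_1\ge\eta(\theta+\ell)$. By \eqref{sum} and \eqref{param}, we have $\chi_n<0<\chi_1$ and
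\[
\frac{\Sigma^-(\bA)}{\Sigma^+(\bA)}=1-\frac{\eta\theta}{\chi_1}\ge\frac{\ell-\theta}{\ell+\theta}>\kappa .
\]

\emph{Step 4: a bounded system yields a nearly invariant norm.} Suppose that $\|X(t)\|_\infty\le K|x|$ for some $\bC$, $\bE$ and $K$. Below, the constants in $O(\cdot)$ depend only on $\varepsilon$, $\theta$ and the matrices $\Gamma_a$. They do not depend on $\eta$, $m$, $\bC$, $\bE$ or $K$.

Let $\mathcal X(t)$ be the fundamental matrix of \eqref{state}. By right continuity, almost surely it is bounded by a deterministic constant for all $t$. By the strong Markov property, $\mathcal X(T_k)$ is a product of $k$ independent copies of $B\triangleq\mathcal X(T_1)$. Thus all products of matrices from the support $\mathcal B$ of the law of $B$ are uniformly bounded. As in Rota and Strang \cite{RS},
\[
h(y)=\sup\big\{|B_k^\top\cdots B_1^\top y|\ \big|\ k\ge0,\ B_1,\dots,B_k\in\mathcal B\big\}
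\]
is a norm, and $\|B^\top\|_h\le1$ almost surely for the induced operator norm. Rescale $h$ so that $\max_{|y|=1}h(y)=1$.

The process $\Phi^{-1}\mathcal X$ is a local martingale. On $[0,T_1]$ it is dominated by a multiple of the integrable variable $e^{\Lambda_{\max}\tau}$, where $\tau$ and $\Lambda$ now refer to the first excursion. Optional stopping and transposition give
\begin{equation}\label{fair}
I=\E\big[B^\top e^{-\tau\Lambda^\top}\big].
\end{equation}
For the rotation $\Lambda=\frac\pi2\Gamma_a\Gamma_b$ we have $e^{-\Lambda^\top}=\Gamma_a\Gamma_b$. So \eqref{fair} and \eqref{erlang} imply, for $|y|=1$,
\[
h(y)\le\E\,h\big(e^{-\tau\Lambda^\top}y\big)\le\frac1{d(d-1)}\sum_{a\ne b}h(\Gamma_a\Gamma_by)+O(\eta).
\]
On the finite orbit $\mathcal Gy$, the nonnegative function $w=\max_{\mathcal Gy}h-h$ therefore satisfies
\[
w(\Gamma_a\Gamma_by')\le d(d-1)\,w(y')+O(\eta),\qquad y'\in\mathcal Gy .
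\]
It vanishes at some point of the orbit, and every other point is reached from there in at most $|\mathcal G|$ steps. Hence $w=O(\eta)$, that is,
\begin{equation}\label{near}
|h(gy)-h(y)|=O(\eta),\qquad g\in\mathcal G,\ |y|=1 .
\end{equation}

A supporting functional of $h$ at a unit vector where $h=1$ is a unit vector $v$ with $h\ge|\ip{v}{\cdot}|$. By irreducibility and compactness,
\[
c_0\triangleq\min_{|v|=|y|=1}\ \max_{g\in\mathcal G}|\ip{v}{gy}|>0 .
\]
For small $\eta$, \eqref{near} now gives $\frac12c_0|y|\le h(y)\le|y|$. Consequently there is $\zeta=O(\eta)$ such that
\begin{equation}\label{bounds}
\|B\|\le2/c_0\ \text{ a.s.},\qquad\|g\|_h\le1+\zeta\ \text{ for all }g\in\mathcal G .
\end{equation}

\emph{Step 5: the trace of \eqref{fair}.} By \eqref{erlang}, \eqref{fair} and \eqref{bounds},
\begin{equation}\label{trace}
n=\E\tr\big(B^\top e^{-\Lambda^\top}\big)+O(\eta^2).
\end{equation}

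Suppose first that $\Lambda$ is a rotation, so that $g=e^{-\Lambda^\top}\in\mathcal G$. Let $r_1,\dots,r_n$ be the moduli of the eigenvalues of $B^\top g$. Then $r_k\le1+\zeta$ and $\prod_kr_k=|\det B|\le1$. If $\sum_kr_k>n$, then each $r_k$ is at least $1-(n-1)\zeta$. In that case $r_k-1\le\log r_k+O(\eta^2)$, and summation gives $\sum_kr_k\le n+O(\eta^2)$. So in all cases
\[
\tr\big(B^\top e^{-\Lambda^\top}\big)\le n+O(\eta^2).
\]

Suppose next that $\Lambda=\theta I\pm\varepsilon\Gamma_a$ is a stretch. The projections $J_+=(I+\Gamma_a)/2$ and $J_-=(I-\Gamma_a)/2$ have rank $n/2$. Since $\Gamma_a\in\mathcal G$, their $h$-norms are at most $1+\zeta$. Each of $B^\top J_+$ and $B^\top J_-$ thus has at most $n/2$ nonzero eigenvalues, all of modulus at most $1+\zeta$. As $e^{-\Lambda^\top}=e^{-\theta}(e^{\mp\varepsilon}J_++e^{\pm\varepsilon}J_-)$, we get
\[
\tr\big(B^\top e^{-\Lambda^\top}\big)\le n(1+\zeta)e^{-\theta}\cosh\varepsilon .
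\]

A stretch has probability $\eta$. Inserting the two estimates into \eqref{trace} gives
\[
n\eta\,\big(1-e^{-\theta}\cosh\varepsilon\big)\le O(\eta^2).
\]
By \eqref{param}, this is false for all $\eta$ below a threshold that depends only on $\varepsilon$, $\theta$ and the $\Gamma_a$. For such an $\eta$, no triple $(\bC,\bE,K)$ as in Step 4 exists.
\end{proof}

\section{Application to wealth tracking without risk premium}\label{sec-4}

In the lifetime tracking problem of \cite[Section 4]{DWXZ}, an investor follows a target that grows at the interest rate $r(\alpha_t)$, and the tracking error is discounted at the rate $\rho(\alpha_t)$. It is assumed there that $\rho(i)>r(i)$ in every regime. We drop this assumption and consider a market whose risky instruments are fair bets on the switches, one with gain $d\widetilde N_j$ for each $j$. The discounted error $\widetilde X$ and the discounted positions $\widetilde u=(\widetilde u_1,\dots,\widetilde u_L)$ satisfy
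\begin{equation}\label{wealth}
d\widetilde X(t)=\big[r(\alpha_t)-\rho(\alpha_t)\big]\widetilde X(t)\,dt+\sum_{j=1}^L\widetilde u_j(t)\,d\widetilde N_j(t).
\end{equation}
A strategy $\widetilde u$ is a predictable process with $\E\int_0^T|\widetilde u|^2dt<\infty$ for all $T$. Its cost is $\E\int_0^\infty(\widetilde X^2+\lambda|\widetilde u|^2)\,dt$, where $\lambda>0$. For $L=2$, up to a rescaling of the position, this is the market of \cite{DWXZ} with zero excess return, zero volatility and nonzero price jumps.

For $q\in\R$, let $\omega(q)$ be the Perron eigenvalue of $\mathbf\Pi+q\diag(\rho(i)-r(i))$, and let $v_q$ be a positive right eigenvector for it.

\begin{proposition}\label{prop-wealth}
Let $\widetilde X(0)\ne0$ in \eqref{wealth}.
\begin{description}
\item[(i)] The strategy $\widetilde u=0$ has finite cost if and only if $\omega(-2)<0$.
\item[(ii)] Some strategy has finite cost if and only if $\omega(2)>0$.
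\item[(iii)] Some strategy achieves $\|\widetilde X(t)\|_\infty\to0$ if and only if $\omega(1)>0$.
\end{description}
With $q=2$ in (ii) and $q=1$ in (iii), a suitable strategy is
\begin{equation}\label{bet}
\widetilde u_j(t)=\Big(\frac{v_q(j)}{v_q(\alpha_{t-})}-1\Big)\widetilde X(t-).
\end{equation}
\end{proposition}

\begin{proof}
Here $A=r-\rho$ and $\Psi(t)=\exp\int_0^t(\rho-r)(\alpha_u)\,du$. By the Feynman--Kac formula, $\E[\Psi(t)^qv_q(\alpha_t)]=e^{\omega(q)t}v_q(\alpha_0)$. So $\E\Psi(t)^q$ lies between two positive multiples of $e^{\omega(q)t}$. Taking $q=-2$ proves (i).

Let $p\in[2,\infty]$ and let $q=2s$ be its conjugate exponent. For every strategy, $\Psi\widetilde X$ is a martingale. H\"older's inequality gives
\[
|\widetilde X(0)|\le\|\widetilde X(t)\|_p\|\Psi(t)\|_q\le Ke^{\omega(q)t/q}\|\widetilde X(t)\|_p .
\]
If $\omega(q)\le0$, then $\|\widetilde X(t)\|_p$ stays away from zero, which proves necessity in (ii) and (iii). If $\omega(q)>0$, put $P(i)=v_q(i)^{-1/s}$. Then $\cR_s(\bP,i)=-\omega(q)P(i)/s$, and the jumps \eqref{def-E} are those in \eqref{bet}. Lemma \ref{lem-verify} gives $\|\widetilde X(t)\|_p\le Ke^{-\omega(q)t/q}|\widetilde X(0)|$, which proves sufficiency.
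\end{proof}

\begin{remark}
We have $\omega(q)\ge\pi_{ii}+q(\rho(i)-r(i))$ for each $i$. So a single regime with $\rho(i)-r(i)>|\pi_{ii}|/2$ allows a finite cost, whatever the rates in the other regimes are. The strategy \eqref{bet} earns nothing on average. It moves the tracking error into the regimes where $v_q$ is large, that is, where future discounting is strongest.
\end{remark}

\section{Numerical examples}\label{sec-5}

Both examples have $n=L=2$, and all values are exact.

\begin{example}
Let $\pi_{12}=\pi_{21}=6$ and
\[
A(1)=\begin{pmatrix}5&3\\-12&-4\end{pmatrix},\qquad A(2)=\begin{pmatrix}-4&12\\-3&5\end{pmatrix}.
\]
Each matrix has trace $1$ and determinant $16$, so each regime is an unstable focus. Moreover $\det\Phi(t)=e^t$, so $\|\Phi(t)\|\ge e^{t/2}$ along every switching path. Take $P(1)=\diag(4,1)$ and $P(2)=\diag(1,4)$. Then
\[
\cR_{1/2}(\bP,1)=\diag(40,-8)+12\big[\diag(4,1)-\diag(8,\tfrac12)\big]=-2P(1),
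\]
and likewise $\cR_{1/2}(\bP,2)=-2P(2)$. By Lemma \ref{lem-verify}, the compensated jumps with
\[
E_2(1)=\diag(1,-\tfrac12),\qquad E_1(2)=\diag(-\tfrac12,1)
\]
give $|X(t)|\le2e^{-t}|x|$ along every switching path.
\end{example}

\begin{example}
Let $\pi_{12}=\pi_{21}=1$ and $a>0$. With the upper sign for $i=1$ and the lower sign for $i=2$, put
\[
A(i)=\begin{pmatrix}a&\pm1\\0&-1\end{pmatrix},\qquad Y(i)=\begin{pmatrix}(a+1)^{-1}&\mp1\\ \mp1&a+3\end{pmatrix}.
\]
Both regimes expand the first axis at the rate $a$. Up to similarity, the factors are $\bA$ itself, with exponents $a$ and $-1$, and the scalar drift $-1$. So Theorem \ref{thm-main} gives $2$-stabilizability for every $a$, and $\infty$-stabilizability for $a<3$.

A direct calculation shows that $\bY>0$ and $\cT\bY=2\bY$. Under the jumps $E_j(i)=Y(j)Y(i)^{-1}-I$, the process $\xi=Y(\alpha_t)^{-1}X$ is continuous and solves
\[
\dot\xi=-\big(A(\alpha_t)^\top+2I\big)\xi .
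\]
This system is triangular with diagonal entries $-(a+2)$ and $-1$. Hence $|X(t)|\le Ke^{-t}|x|$ along every path, for every $a>0$. Thus the condition $\Sigma^->\Sigma^+/3$ is not necessary for an individual drift, although by Theorem \ref{thm-sharp} its constant cannot be lowered in general.
\end{example}

\end{document}
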